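# Equilibrium selection in repeated games by counting

Claude

*Autonomous unpublished manuscript*

The folk theorem says which payoffs a repeated game can sustain, but not how many equilibria sustain each of them. I count the pure Nash equilibria with bounded memory, when the discount factor δ is close to one, memory is long relative to 1/(1−δ), and some feasible payoff exceeds everyone's pure minmax. Suppose that interests conflict, in a sense that covers every prisoner's dilemma, and that the game has two players or generic payoffs. Then almost all of these equilibria yield approximately the same payoff profile, which is efficient and has an explicit formula. In two-player games with many cheap-talk messages it approaches the Kalai–Smorodinsky solution whose ideal point consists of the highest stage payoffs. Under an exponential upper bound on memory, the same profile is selected by an uncoupled learning rule with no payoff-dependent noise: players guess their opponents' strategies at random, best respond, and guess again when refuted.

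JEL classification: C72, C73, C78, D83

Keywords: repeated games, equilibrium selection, learning, bargaining, branching random walk

## 1 Introduction

Patient players can sustain almost any feasible and individually rational payoff, even with strategies of bounded memory (Fudenberg and Maskin 1986; Barlo, Carmona and Sabourian 2016). Applied work commonly assumes that they settle on an efficient one. Can this be justified without building a tendency towards high payoffs into the selection mechanism?

The learning models of Kalai and Lehrer (1993) and Foster and Young (2003) lead to equilibrium but do not choose among equilibria. Norman (2006) obtains efficiency when hypothesis testers are sufficiently conservative in adopting new beliefs. Jindani (2020, 2022), whose work is my starting point, obtains a point prediction. His two players test bounded-memory beliefs about each other, and they err more often when their continuation payoffs are low. The stochastically stable states yield the Kalai–Smorodinsky solution or, under another error function, the maxmin solution. Wang and Wu (2026) use value-dependent exploration to select equilibria in Markov games. In these last models the prediction comes from the assumed link between payoffs and noise. This is a concern, because suitable state-dependent noise can select any recurrent class (Bergin and Lipman 1996).

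I show that a bargaining solution is already present in the set of equilibria. Consider all pure Nash equilibria of memory k, with δ close to one and k at least a large multiple of 1/(1−δ). Call a player's *aspiration* the payoff she would get by best responding to randomly chosen strategies. Suppose that the aspirations cannot all be met at once, and that the game has two players or generic payoffs. Then all but a vanishing fraction of the equilibria have payoffs near a single efficient point (theorem 1 and proposition 1).

Every prisoner's dilemma satisfies these conditions. In a symmetric one in which mutual cooperation uniquely maximises the total payoff, almost all of the equilibria cooperate almost all of the time. Figure 1 shows Jindani's asymmetric example. Evaluating the formulas below numerically gives aspirations of about (4.21, 2.66) and a selected point of about (2.49, 1.51). If players can also send payoff-irrelevant messages, the selected point tends to (2.5, 1.5) as the number of messages grows (proposition 2). This is the Kalai–Smorodinsky (1975) solution with ideal point (5, 3).¹

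| | C | D |
|---|---|---|
| **C** | 2, 2 | −1, 3 |
| **D** | 5, −1 | 0, 0 |

Figure 1: An asymmetric prisoner's dilemma.

The reason is as follows. A random strategy has many weaknesses, and a patient player who knows it will exploit them. To hold her below her aspiration, it must be harsh at exponentially many histories. The fraction of strategies that hold player i down to $v_i$ is roughly
$$\exp\big(-e^{\psi_i(v_i)/(1-\delta)}\big)$$
for an explicit decreasing function $\psi_i$. An equilibrium with payoffs v must hold every player i down to $v_i$, so the number of such equilibria is governed by the largest of the $\psi_i(v_i)$. Almost all equilibria come close to minimising this maximum.

The count has a counterpart in learning. I take Jindani's rule and remove both the mistakes and the tolerance for discrepancies. For any number of players, and under an exponential upper bound on k, play settles on an equilibrium path in finite time. With high probability its payoffs are those predicted by the count (theorem 2). With enough messages the prediction is also insensitive to how players guess.

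The conflict between aspirations matters. In every game the count concentrates on an explicit set K. When the aspirations can all be exceeded at once, K is not a singleton, and for memory that is long but subexponential no smaller closed set will do (theorem 3). Unlike Jindani's, my results concern Nash equilibria and their paths rather than subgame-perfect strategy profiles.

Three other lines of work are related. Aumann and Sorin (1989) derive efficiency in games of common interests from bounded-recall perturbations. Arieli and Babichenko (2016) derive a bargaining solution from backward induction in large games with random payoffs; here the game is fixed and the equilibrium is random. Finally, doubly exponential lower tails are known for the maximum of a branching random walk (Hu 2016; Chen and He 2020). Lemma 2 below is an estimate of that type, for discounted sums with possibly dependent increments.

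Section 2 presents the model and the learning rule. Section 3 states and proves the results.

¹ Jindani computes the ideal point over individually rational payoffs only and obtains (2.4, 1.6). The variant that arises here is that of Kalai and Rosenthal (1978).

## 2 The model and the learning rule

The stage game has $n\ge2$ players, finite action sets $A_i$ with $|A_i|\ge2$, and payoff functions $u_i$ on $A=\prod_iA_i$. It is repeated infinitely often with perfect monitoring, and a payoff stream $(v^t)$ is worth $(1-\delta)\sum_{t\ge0}\delta^tv^t$. Let V be the convex hull of $u(A)$, with distances measured in the supremum norm. Define
$$w_i:=\min_{b\in A_{-i}}\max_{a_i}u_i(a_i,b),\qquad \bar v_i:=\max_a u_i(a).$$
I assume throughout that some $v\in V$ satisfies $v\gg w$.

A *state* $h\in A^k$ lists the last k action profiles, oldest first. A *word* is a finite sequence of profiles. For a word ω, let hω be the state reached from h after ω is played. A *belief* of player i is a map $\beta:A^k\to A_{-i}$, and β(h) is its *prediction* at h. The highest payoff that i can obtain from h, using any strategy against β, satisfies
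$$W_i(\beta,h)=\max_{a:\,a_{-i}=\beta(h)}\big\{(1-\delta)u_i(a)+\delta W_i(\beta,ha)\big\}.\tag{1}$$
An action is *optimal* if it attains this maximum.

**Definition 1.** A *memory-k equilibrium* is a pair (s, h), consisting of a map $s:A^k\to A$ and an initial state h, such that following s from h is a Nash equilibrium of the repeated game.

Deviations need not have bounded memory. At every state h′ on the path of such an equilibrium, i's continuation payoff equals $W_i(s_{-i},h')$.

To describe how players guess, fix strictly positive *weights* $p_i(b)$, for $b\in A_{-i}$, with sum at most one. The leading case is that of *uniform weights*, $p_i\equiv1/|A_{-i}|$.

**Definition 2.** A random map β from a countable set to $A_{-i}$ is *diffuse* if, for every argument z and every b, the probability that β(z) = b, conditional on all the other values of β, is at least $p_i(b)$.

Diffuseness is preserved if we restrict β to a subset and condition on a positive-probability event determined outside that subset. I assume that each player's weights satisfy one of the following conditions:
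$$\text{(I)}\quad\sum_bp_i(b)=1,\qquad\qquad\text{(II)}\quad\sum_{a:\,u_i(a)=\bar v_i}p_i(a_{-i})>1.$$
Under (I), the predictions of a diffuse belief are independent draws from $p_i$. Condition (II) allows correlated predictions. It will hold when there are many messages.

The learning rule uses the two moods of Jindani (2020). All players start uncertain, at an arbitrary state.

> *Uncertain:* Player i chooses an action uniformly at random. At the end of the period, with probability 1/2, she draws a diffuse belief and becomes certain.
>
> *Certain:* Player i chooses an action that is optimal given her belief, breaking ties in any way. If the others' actions differ from her prediction, she becomes uncertain.

The distribution of a new belief may depend on the past. Given the past, all randomisations are independent. No player uses another's payoffs.

I now define the payoffs that will be selected. Player i's *aspiration* is
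$$\alpha_i:=\inf_{\theta>0}\ \frac1\theta\log\sum_{a\in A}p_i(a_{-i})\,e^{\theta u_i(a)}.$$
Letting θ → ∞ shows that $\alpha_i\le\bar v_i$. Under (II), $\alpha_i=\bar v_i$. Under (I), Jensen's inequality gives
$$\alpha_i\ge\sum_bp_i(b)\max_{a_i}u_i(a_i,b).\tag{2}$$
In both cases $\alpha_i>w_i$. Aspirations are *incompatible* if no $v\in V$ satisfies $v\ge\alpha$.

The function $\theta\mapsto\min_b\theta^{-1}\log\sum_{a_i}e^{\theta u_i(a_i,b)}$ is continuous on (0, ∞) and decreases strictly from ∞ to $w_i$. So for each $t>w_i$ the equation
$$\min_{b\in A_{-i}}\sum_{a_i}e^{\theta(u_i(a_i,b)-t)}=1\tag{3}$$
has a unique positive root $\theta_i(t)$. This root is continuous and decreasing in t, and the left side of (3) exceeds one for $0<\theta<\theta_i(t)$. Define
$$\psi_i(v_i):=\int_{v_i}^{\alpha_i}\theta_i(t)\,dt\qquad\text{for }w_i\le v_i\le\alpha_i,$$
with $\psi_i=0$ above $\alpha_i$ and $\psi_i=\infty$ below $w_i$. As a map into [0, ∞], $\psi_i$ is continuous on $[w_i,\infty)$ and strictly decreasing on $[w_i,\alpha_i]$. Finally, let
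$$\psi^*:=\min_{v\in V}\max_i\psi_i(v_i),\qquad K:=\operatorname*{arg\,min}_{v\in V}\ \max_i\psi_i(v_i).$$
The minimum is finite and attained. If $y_i$ is the least t with $\psi_i(t)\le\psi^*$, then $K=\{v\in V:v\ge y\}$.

## 3 The results

The two main results are as follows.

**Theorem 1.** Let the weights be uniform. For every λ > 0 there are $C,C'>0$ and $\bar\delta<1$ with the following property. If $\delta>\bar\delta$ and
$$C/(1-\delta)\le k\le e^{C'/(1-\delta)},\tag{4}$$
then memory-k equilibria exist, and in all but a fraction λ of them the continuation payoff profile is within λ of K in every period. If aspirations are incompatible, the upper bound on k can be dropped.

**Theorem 2.** Let each player's weights satisfy (I) or (II). For every λ > 0 there are $C,C'>0$ and $\bar\delta<1$ such that the following holds under the learning rule when $\delta>\bar\delta$ and k satisfies (4). Almost surely, from some period on, all players remain certain and play follows a Nash equilibrium path of the repeated game. With probability at least 1−λ, all continuation payoff profiles from that period on are within λ of K.

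Before proving the theorems I describe K. Call the payoffs *generic* if, for each non-empty set I of players, any |I|+1 of the points $(u_i(a))_{i\in I}$, $a\in A$, are affinely independent. This excludes a set of payoffs of measure zero.

**Proposition 1.** Suppose that aspirations are incompatible. Then $y\ll\alpha$ and no $v\in V$ satisfies $v\gg y$, so every point of K is weakly Pareto efficient. If in addition n = 2 or payoffs are generic, K is a single Pareto-efficient point.

*Proof.* Incompatibility means that $\psi^*>0$, so $y\ll\alpha$. Any $v\gg y$ then has $\max_i\psi_i(v_i)<\psi^*$, and is therefore infeasible.

Let n = 2 and $v\in K$. If $v_1>y_1$, mixing v with a small weight on player 2's best profile gives a feasible point $\gg y$. The same applies with the players exchanged, so K = {y}.

For general n, separate V from $\{v:v\gg y\}$. This gives a non-zero $\mu\ge0$ with $\mu\cdot v\le\mu\cdot y$ on V. Let I be the support of μ. Every $v\in K$ has $v_I=y_I$ and is a mixture of profiles a with $\mu\cdot u(a)=\mu\cdot y$. With generic payoffs there are at most |I| such profiles, and their payoffs to I are affinely independent. The mixture is therefore unique.

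Finally, K contains every feasible point that dominates one of its elements, so a singleton K is efficient. □

Consider a prisoner's dilemma with the usual payoffs $T_i>R_i>P_i>S_i$ and uniform weights. By (2), $\alpha_i\ge(T_i+R_i)/2$. Player 1 can get this much only if (D, C) has weight at least 1/2, and player 2 only if (C, D) does. The even mixture of these two profiles satisfies neither player. Aspirations are therefore incompatible. If the game is symmetric and 2R > T + S, symmetry and efficiency give K = {(R, R)}.

Next, let each player announce one of r payoff-irrelevant messages together with her action, so that her action set becomes $A_i\times\{1,\dots,r\}$. Put
$$\rho_i(v):=\frac{v_i-w_i}{\bar v_i-w_i},\qquad\rho:=\max_{v\in V}\min_i\rho_i(v),\qquad\bar m:=\max_i|A_i|.$$
With two players, the unique maximiser is the Kalai–Smorodinsky solution with disagreement point w and ideal point $\bar v$.

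**Proposition 2.** In the game with $r\ge\max_i|A_{-i}|$ messages and uniform weights, every $v\in K$ satisfies
$$\min_i\rho_i(v)\ge\rho^{\,1+\log\bar m/\log r}.$$
If n = 2, K is a single efficient point, which converges to that Kalai–Smorodinsky solution as r → ∞. Moreover, for any n, if the uniform weights are multiplied by $\sigma\in(0,1]$ and $\sigma r>\max_i|A_{-i}|$, then (II) holds and K is unchanged.

*Proof.* Each profile has $r^n$ copies, so the sum in (II) is at least $\sigma r/|A_{-i}|$, where σ = 1 for uniform weights. As this is at least one, $\alpha=\bar v$. The weights affect K only through α, which proves the last claim.

With messages, the left side of (3) lies between $re^{\theta(w_i-t)}$ and $r\bar m\,e^{\theta(w_i-t)}$. Hence $\log r\le(t-w_i)\theta_i(t)\le\log(r\bar m)$. Integrating gives
$$\log r\cdot\log\frac1{\rho_i(v)}\le\psi_i(v_i)\le\log(r\bar m)\cdot\log\frac1{\rho_i(v)}.$$
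The upper bound gives $\psi^*\le\log(r\bar m)\log(1/\rho)$, and the lower bound then gives the stated inequality. Let n = 2. Either $\bar v\in V$, in which case $K=\{\bar v\}$, or proposition 1 applies. Convergence follows from the inequality and the compactness of V. □

With enough messages, then, players may guess in different, biased and history-dependent ways without affecting the prediction.

I prove the theorems through five lemmas. Positive affine transformations of payoffs preserve equilibria and optimal actions, and they transform α and K in the same way as payoffs. So from now on payoffs lie in [0, 1]. I use one classical result about branching random walks.

**Theorem A** (Hammersley 1974; Kingman 1975; Biggins 1976)**.** Let each node of an infinite tree have $m\ge2$ children. Attach to each node an independent copy of a bounded random vector $(\xi_1,\dots,\xi_m)$, which labels its outgoing edges. Let $M_T$ be the largest sum of labels along a path of length T from the root. Then, almost surely,
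$$M_T/T\to\inf_{\theta>0}\ \theta^{-1}\log\mathbb E\sum_je^{\theta\xi_j}.$$

The first two lemmas concern one player, whose index I mostly drop, facing opponents with unbounded memory. For a map β from all words to $A_{-i}$, let X be her best-response payoff against β, starting from the empty word. Let $\overline F(v)$ and $\underline F(v)$ be the supremum and the infimum of $\mathbb P(X\le v)$ over all diffuse β. Both are non-decreasing in v. Both vanish for v < w, since myopic best responses earn at least w.

**Lemma 1.** (a) If v < α, then $\limsup_{\delta\to1}\overline F(v)<1$. (b) If v > α, there is z > 0 such that $\underline F(v)\ge1-e^{-z/(1-\delta)}$ for δ near one.

*Proof.* Suppose (I) holds. Distinct sequences of own actions lead to distinct words, so the predictions met along the tree of own actions are independent. Undiscounted cumulative payoffs thus fit theorem A, with limit α.

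For (a), bounded convergence gives T with $\mathbb EM_T/T>v$. Let the player maximise her total payoff in each successive block of T periods. The block totals $Y_j$ are independent copies of $M_T$, and $X\ge(1-\delta)\delta^{T-1}\sum_{j\ge0}\delta^{jT}Y_j$. As δ → 1, the mean of the right side tends to $\mathbb EM_T/T$ and its variance tends to zero.

For (b), take $v'\in(\alpha,v)$ and θ > 0 with $\chi:=\sum_ap(a_{-i})e^{\theta(u(a)-v')}<1$. Put $x=(v-v')/(1-\delta)$. By Markov's inequality, the probability that $M_T>Tv'+x$ for some T is at most $e^{-\theta x}\sum_T\chi^T$. Outside this event, any attainable stream with partial sums $S_T$ is worth
$$(1-\delta)^2\sum_{T\ge1}\delta^{T-1}S_T\le v'+(1-\delta)x=v.$$

Now suppose (II) holds, so that $\alpha=\bar v$ and (b) is trivial. Explore words one at a time in breadth-first order, starting from the empty word. Given everything seen so far, the next prediction equals b with probability at least p(b). Using extra randomisation, we can *accept* it in such a way that it equals b and is accepted with probability exactly p(b). In that case, the children of the word are its extensions by the profiles $(a_i,b)$ that pay $\bar v$. Otherwise it has no children. This is a Galton–Watson process with mean above one, whose law depends on neither δ nor the distribution of β. With positive probability it survives, and then $X=\bar v$. □

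The next lemma is the main estimate. Write $\mathcal E(z):=\exp(-e^{z/(1-\delta)})$.

**Lemma 2.** (a) If $0<z<\psi(v_0)$, then $\overline F(v_0)\le\mathcal E(z)$ for δ near one. (b) If $v_0>w$ and $z>\psi(v_0)$, then $\underline F(v_0)\ge\mathcal E(z)$ for δ near one.

*Proof.* Let $\varepsilon=(1-\delta)/\delta$ and $v^a=v+\varepsilon(v-u(a))$. If the first prediction is b, then X ≤ v exactly when, for each $a=(a_i,b)$, the best-response payoff after a is at most $v^a$. These payoffs depend on disjoint sets of words. Put $L_-=-\log\overline F$ and $L_+=-\log\underline F$. Conditioning on b, and then on these events one at a time, gives
$$L_-(v)\ge\min_b\sum_{a_i}L_-\big(v^{(a_i,b)}\big),\tag{5}$$
$$L_+(v)\le\log\frac1{p(b)}+\sum_{a_i}L_+\big(v^{(a_i,b)}\big)\quad\text{for every }b.\tag{6}$$
I compare $L_\pm$ with functions of the form $G=e^{g/\varepsilon}$. If g is continuously differentiable, then as δ → 1
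$$G(v^a)/G(v)\to e^{-g'(v)(u(a)-v)},\tag{7}$$
uniformly for v in a compact set.

(a) We may assume $w\le v_0<\alpha$. For ξ > 0, define
$$g(v)=(1-\xi)\int_v^{\alpha-2\xi}\theta(\max\{t,w+\xi\})\,dt.$$
By monotone convergence we can fix ξ with $g(v_0)>z$.

With $t=\max\{v,w+\xi\}$ we have $v\le t$ and $0<-g'(v)<\theta(t)$. So for each b the limits in (7) sum over $a_i$ to more than one. By compactness there is χ > 1 such that, for δ near one,
$$\sum_{a_i}G\big(v^{(a_i,b)}\big)\ge\chi G(v)\qquad\text{for all }b\text{ and all }v\in[w,\alpha].$$
By lemma 1(a) there is a constant M such that $L_-\ge1/M$ on $(-\infty,\alpha-\xi]$ for δ near one. Let R be the supremum of $G/L_-$ on this half-line. It is finite, because $L_-=\infty$ below w.

On $[\alpha-2\xi,\alpha-\xi]$ we have G ≤ 1, so the ratio is at most M. For $v\in[w,\alpha-2\xi]$ and $\varepsilon\le\xi$, every $v^a$ is at most α−ξ, so (5) gives $L_-(v)\ge\chi G(v)/R$. Hence $R\le\max\{M,R/\chi\}$, which forces R ≤ M. Thus $L_-(v_0)\ge e^{g(v_0)/\varepsilon}/M\ge e^{z/(1-\delta)}$ for δ near one.

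(b) By monotonicity we may assume $v_0\le\alpha$. This time let
$$g(v)=\int_v^{\alpha+2\xi}(\theta(t)+\xi)\,dt,$$
with ξ > 0 so small that $g(v_0)<z$.

For $v\in[v_0,\alpha+\xi]$, choose b attaining the minimum in (3) at t = v and θ = θ(v). The sum has at least two terms, each bounded away from zero uniformly in v, so each is also bounded away from one. Hence $v-u(a_i,b)\ge d$ for all $a_i$, where d > 0 does not depend on v. By (7), for δ near one,
$$\sum_{a_i}G\big(v^{(a_i,b)}\big)\le\chi G(v)\quad\text{with }\chi=e^{-\xi d/2}<1,\qquad v+\varepsilon d\le v^{(a_i,b)}\le\alpha+2\xi.$$
Choose M ≥ 1 with $M(1-\chi)\ge\max_b\log(1/p(b))$. I claim that $L_+\le MG$ on $[v_0,\alpha+2\xi]$, an interval on which G ≥ 1.

On $[\alpha+\xi,\alpha+2\xi]$ the claim follows from lemma 1(b). Suppose it holds on $[t,\alpha+2\xi]$, where $t\le\alpha+\xi$. For $v\ge v_0$ in $[t-\varepsilon d,t]$, inequality (6) gives
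$$L_+(v)\le M(1-\chi)+M\chi G(v)\le MG(v).$$
The claim follows after finitely many steps. So $L_+(v_0)\le Me^{g(v_0)/\varepsilon}\le e^{z/(1-\delta)}$ for δ near one. □

I now return to bounded memory, where different words may lead to the same state. Let $W_i^J(\beta,h)$ be the best-response payoff when only the first J periods count, so that $W_i^J\le W_i\le W_i^J+\delta^J$.

Suppose that the states hω with |ω| < J are distinct. Copy their predictions to the words ω, and extend to longer words by independent draws from a distribution that is at least $p_i$ everywhere. A diffuse belief then yields a diffuse map with $W_i^J\le X\le W_i^J+\delta^J$. Therefore
$$\underline F_i(v)\le\mathbb P\big(W_i^J(\beta,h)\le v\big)\le\overline F_i(v+\delta^J).\tag{8}$$
The same holds conditionally on the predictions at all other states.

The next lemma extends the upper bound to every state.

**Lemma 3.** Let $k\ge3J+1$. For every state h and every v, the event $W_i(\beta,h)\le v$ is contained in an event $D_i(h,v)$ determined by the predictions at the states hω with $1\le|\omega|\le J$. For a diffuse belief,
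$$\mathbb P(D_i(h,v))\le|A|\,\overline F_i(v+1-\delta+\delta^J).$$

*Proof.* A word has period d if any two of its entries at distance d agree. Call a state *irregular* if its last 2J+1 entries have no period d ≤ J.

If h′ is irregular, the states h′ω with |ω| < J are distinct. This is clear for words of equal length. If h′ω = h′ω′ with |ω| < |ω′|, then the last k−|ω| entries of h′ have period |ω′|−|ω|, a contradiction.

Next, for any h, at most one profile a makes ha fail to be irregular. Indeed, let $x=x_1\dots x_{2J}$ be the end of h. If xa has period d ≤ J and xa′ has period d′ ≤ J, then
$$a=x_{2J+1-d}=x_{2J+1-d-d'}=x_{2J+1-d'}=a'.$$
Player i has at least two actions, so some a with $a_{-i}=\beta(h)$ makes ha irregular. By (1), $W_i(\beta,ha)\le W_i(\beta,h)+1-\delta$. Let $D_i(h,v)$ be the union of the events $W_i^J(\beta,ha)\le v+1-\delta$ over all a for which ha is irregular, and apply (8). □

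Given λ, I now fix constants in the following order.

1. By compactness, choose κ ∈ (0, 1) such that every $v\in V$ with $v_i>y_i-3\kappa$ for all i is within λ of K.
2. Choose γ > 0 such that $\psi_i(y_i-\kappa)>\psi^*+4\gamma$ for all i.
3. Choose a periodic sequence of profiles $c=(c_t)_{t\in\mathbb Z}$, of least period ℓ, whose average payoff $v^\circ$ satisfies $v^\circ\gg w$ and $\max_i\psi_i(v_i^\circ)<\psi^*+\gamma$. To find one, move a point of K slightly towards a feasible point $\gg w$ and approximate it by a rational mixture.
4. Choose η ∈ (0, κ) such that $v_i^\circ-3\eta>w_i$ and $\psi_i(v_i^\circ-3\eta)<\psi^*+\gamma$ for all i. If aspirations are incompatible, also require $y_i+2\eta<\alpha_i$.
5. Put $J=\lceil\log(1/\eta)/(1-\delta)\rceil$, so that $\delta^J\le\eta$. Choose C such that $C/(1-\delta)\ge3J+\ell$ for all δ.

From now on $k\ge C/(1-\delta)$, and δ is close to one, with thresholds that do not depend on k. In particular 1−δ < η, and all continuation payoffs along c are within η of $v^\circ$. Put
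$$C'=\psi^*+3\gamma,\qquad N=e^{C'/(1-\delta)},\qquad E_j=\mathcal E(\psi^*+j\gamma).$$
Note that $E_3=e^{-N}$. For every constant M ≥ 1, as δ → 1,
$$E_1^M/E_2\to\infty,\qquad E_3/E_2\to0,\qquad M^NE_4/E_2\to0.\tag{9}$$
Lemmas 2(a) and 3 imply that, for every state h and every diffuse belief,
$$\mathbb P\big(W_i(\beta,h)\le y_i-3\kappa\big)\le|A|E_4.\tag{10}$$

Beliefs that make the cycle c optimal are far more common than this. Let $h^t=c_{t-k}\dots c_{t-1}$. A belief of player i *supports* c if, at every $h^t$, it predicts the others' part of $c_t$ and makes her own part uniquely optimal.

**Lemma 4.** (a) Independent diffuse beliefs, one for each player, all support c with probability at least $E_2$. (b) Let the weights be uniform. If $s:A^k\to A$ is drawn uniformly, then $(s,h^0)$ is an equilibrium with probability at least $E_2$.

*Proof.* Consider the states $h^t\omega$ with |ω| ≤ J, where ω is empty or begins with a profile other than $c_t$. The last J+ℓ entries of such a state determine both ω and t modulo ℓ. The first ℓ of these entries follow c and so reveal its phase, and ω begins at the first later entry that departs from c. In particular, all of these states are distinct.

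Suppose that i's belief predicts c at every $h^t$, and that
$$W_i^J(\beta,h^ta)\le v_i^\circ-3\eta$$
for every t and every unilateral deviation a by i from $c_t$. A deviation then yields at most $(1-\delta)+(v_i^\circ-3\eta)+\delta^J<v_i^\circ-\eta$. Following c forever yields at least $v_i^\circ-\eta$. So the belief supports c.

These requirements concern disjoint sets of states. By (8) and lemma 2(b), they hold with probability at least $(\min_bp_i(b))^\ell E_1^{\ell|A_i|}$. Multiplying over players and using (9) proves (a).

For (b), require $s(h^t)=c_t$ for all t, together with the inequalities above for $\beta=s_{-i}$ and each i. Deviations by different players also lead to disjoint sets of states. The probability is therefore at least $|A|^{-\ell}E_1^{\ell\sum_i|A_i|}\ge E_2$. □

*Proof of theorem 2.* Call a period *unsettled* if some player is uncertain in it. Starting from any unsettled period, consider the following course of events.

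- For n−1 periods the uncertain players stay uncertain. As long as someone is certain, an uncertain player contradicts that player's prediction. Everyone is then uncertain.
- For the next k periods the players stay uncertain and play $c_{-k},\dots,c_{-1}$.
- At the end of the last of these periods they all draw beliefs that support c.

They then follow c forever and no belief is refuted. By lemma 4(a), this course has conditional probability at least $\pi:=(2^n|A|)^{-(k+n)}E_2$, whatever the past. So the total number U of unsettled periods satisfies $\mathbb P(U>j(k+n))\le(1-\pi)^j$ for every j. Hence $\mathbb EU\le(k+n)/\pi<\infty$.

After the last unsettled period each player i keeps a belief $\beta_i$, predicts correctly and acts optimally. By (1), her realised continuation payoff at each state h on the path is $W_i(\beta_i,h)$. The path is a Nash equilibrium path: let the others answer a first unilateral deviation by i by following $\beta_i$.

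Call a belief *pessimistic* if $W_i(\beta,h)\le y_i-3\kappa$ at some state h. By (10), each draw is pessimistic with conditional probability at most $|A|^{k+1}E_4$. There are at most nU draws, so the expected number of pessimistic ones is at most
$$n(k+n)\,(2^n|A|)^{k+n}\,|A|^{k+1}\,E_4/E_2.$$
By (9), this tends to zero uniformly over k ≤ N. If no pessimistic belief is ever drawn, the choice of κ puts all eventual continuation payoffs within λ of K. □

I turn to the count. Let the weights be uniform and draw s uniformly. The *mass* of a set of pairs (s, h) is its cardinality divided by the number of maps s. Equivalently, it is the expected number of h for which (s, h) is in the set. The *record* of (s, h) is the infinite sequence $x_0x_1\dots$ consisting of h followed by the play. Its states are $h_t=x_t\dots x_{t+k-1}$.

One more lemma is needed for very long memory. It shows that equilibria rarely visit many states.

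**Lemma 5.** Suppose that aspirations are incompatible and $N/3\le m\le k/2$. Fix distinct successive states $h_0,\dots,h_{m-1}$. The probability that $(s,h_0)$ is an equilibrium whose record begins with these states is at most $(e|A|)^{-6m}$.

*Proof.* By proposition 1, at each state on an equilibrium path some player i has continuation payoff at most $y_i$. So the event $D(h_t):=\bigcup_iD_i(h_t,y_i)$ occurs for every t < m, where $D_i$ refers to the belief $s_{-i}$. Since $y_i+2\eta<\alpha_i$, lemmas 2(a) and 3 give a fixed z > 0 such that, for δ near one,
$$\mathbb P(D(h_t))\le n|A|\,\mathcal E(z)\le(e|A|)^{-24J}.$$
It suffices to find m/(4J) of these events that are independent.

Let $B_t$ be the block formed by the first k−J entries of $h_t$. I claim that the blocks are distinct on some interval of at least m/2−J times t < m. This is clear if they are distinct for all t < m/2. Otherwise $B_\tau=B_{\tau-d}$ for some $0<d\le\tau<m/2$. Since $h_\tau\ne h_{\tau-d}$, the least $j\ge\tau$ with $x_j\ne x_{j-d}$ satisfies $\tau+k-J\le j<\tau+k$. For $\tau+J\le t<m$, the block $B_t$ contains position j. It also contains position j−d, because $j-d\ge k-J\ge m$. So period d first fails in $B_t$ at offset j−t. These offsets differ, which proves the claim.

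Cut the interval into groups of J+1 consecutive times. As m/J is large, there are at least m/(4J) full groups. If t is the first time in a group, $D(h_t)$ depends only on the values of s at states that begin with one of $B_{t+1},\dots,B_{t+J}$. These sets of states are disjoint across groups, so the corresponding events are independent. □

*Proof of theorem 1.* By lemma 4(b), the equilibria have mass at least $E_2$. Call an equilibrium *bad* if some continuation payoff is not within λ of K. Its path then contains a state h with $W_i(s_{-i},h)\le y_i-3\kappa$ for some i.

If k ≤ N, take a union bound over the initial state, h and i. By (10), the bad equilibria have mass at most $n|A|^{2k+1}E_4$, which is $o(E_2)$ by (9).

Now suppose that k > N and aspirations are incompatible. Classify records by their number q of distinct states. The states $h_0,\dots,h_{q-1}$ are distinct, and $h_q=h_j$ for some j < q. The record is periodic from position j with period q−j, so it is determined by j and its first q entries. There are thus at most $q|A|^q$ such records.

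- *Records with q ≤ N.* A bad record determines a state h and a player i as above. By (10), the bad mass is at most $N^2|A|^{N+1}E_4$.
- *Records with N < q ≤ k/2.* By lemma 5 with m = q, the mass of equilibria is at most $\sum_{q>N}q|A|^q(e|A|)^{-6q}\le E_3$.
- *Records with q > k/2.* Take $m=\lfloor k/2\rfloor\ge k/3$. There are at most $|A|^{2k}$ choices for the first m states. By lemma 5, the mass is at most $|A|^{2k}(e|A|)^{-2k}\le E_3$.

By (9), all three bounds are $o(E_2)$, uniformly in k. □

The last result shows that when interests are sufficiently aligned, counting cannot give a sharper prediction than K.

**Theorem 3.** Let the weights be uniform, and suppose that some feasible payoff is $\gg\alpha$, so that $K=\{v\in V:v\ge\alpha\}$. Let δ → 1 with $(1-\delta)k\to\infty$ and $(1-\delta)\log k\to0$. Then for every $v\in K$ and λ > 0, the fraction of memory-k equilibria whose continuation payoffs all lie within λ of v has a positive lower limit.

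*Proof.* I show that these equilibria have mass at least a constant times k, and that all equilibria together have mass O(k).

Choose a cycle c, of least period ℓ, with average payoff $v^\circ\gg\alpha$ within λ/2 of v. Choose η > 0 with $v_i^\circ-3\eta>\alpha_i$ for all i, and define J as before. Eventually $k/2\ge J+\ell$.

For each $1\le j\le k/2$, there are at least $|A|^j/2$ sequences with $x_{j-1}\ne c_{j-1}$ and $x_t=c_t$ for all t ≥ j. Each has at most j+ℓ distinct states. The last J+ℓ entries of each state follow c, and so determine the next entry. Hence s generates the sequence from its initial state with probability at least $|A|^{-j-\ell}$.

Condition on this event. As in lemma 4, the states reached within J periods of a given deviation are distinct and lie off the sequence. By (8) and lemma 1(b), a given deviation by i leads to a state with $W_i^J>v_i^\circ-3\eta$ with probability at most $e^{-z/(1-\delta)}$, for a fixed z > 0. There are at most $(k+\ell)|A|$ deviations. So eventually, with probability at least 1/2, none of them does so, and then none is profitable. Summing over j gives mass at least $\lfloor k/2\rfloor|A|^{-\ell}/4$.

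For the upper bound, let μ be the average of $u_1$ over A. The expression minimised in the definition of $\alpha_1$ equals
$$\theta^{-1}\log|A_1|+\theta^{-1}\log\Big(|A|^{-1}\sum_ae^{\theta u_1(a)}\Big).$$
The first term is positive and diverges as θ → 0. The second increases strictly from μ, because $u_1$ is not constant. So $\zeta:=(\alpha_1-\mu)/3>0$.

By theorem 1, eventually at least half of all equilibria give player 1 continuation payoffs $U_t\ge\mu+2\zeta$ in every period. It suffices to bound their mass. Her stage payoff is $U_{t+1}+(U_t-U_{t+1})/(1-\delta)$. So it averages at least μ+ζ over any stretch of play of length at least $T:=1/(\zeta(1-\delta))$, and hence also over the eventual cycle.

A record whose states first repeat at $h_{j+d}=h_j$ is determined by its first j+d entries, and it is generated with probability $|A|^{-j-d}$. The mass for given (j, d) is therefore at most the probability that j+d independent uniform profiles meet two conditions. First, $u_1$ averages at least μ+ζ over $x_j,\dots,x_{j+d-1}$. Second, if j ≥ k+T, it also does so over $x_k,\dots,x_{j-1}$. By Hoeffding's inequality this probability is at most $e^{-2\zeta^2d}$, with an additional factor $e^{-2\zeta^2(j-k)}$ when j ≥ k+T. Summing over j and d gives O(k+T) = O(k). □

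## 4 Conclusion

With patient players and long memory, the pure Nash equilibria of a repeated game are spread very unevenly over the payoffs that the folk theorem allows. When aspirations are incompatible, and the game has two players or generic payoffs, almost all of them yield approximately one efficient bargaining outcome. A learning rule therefore needs no payoff-dependent noise to select it. Random guessing is enough, because beliefs under which a player would accept much less are so rare that play is likely to settle before anyone draws one.

Two limitations remain. First, the learning rule is a blind search, and my bound on its expected number of unsettled periods is doubly exponential in 1/(1−δ). Second, the proofs treat behaviour after a deviation as unconstrained. Subgame perfection would require that behaviour to be an equilibrium too, and I leave open where a typical subgame-perfect equilibrium lies.
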